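# On the best warping in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a function in $\mathbb L^p$ norm under Gaussian white noise with a known inhomogeneous variance $g^2$. Each admissible change of variable $T$ gives a warped wavelet basis and a hard thresholding estimator. We ask whether one warping has a maxiset containing those of all the others. For the rate $(\ln n/n)^{\alpha/2}$, we find a critical exponent $\alpha_c$ such that the answer is yes for $\alpha<\alpha_c$ and no for $\alpha>\alpha_c$. Below $\alpha_c$, a single optimal warping is obtained from the Jones factorization of a Muckenhoupt weight. For any given warping, we determine the rates at which it is optimal, apart from one value. The usual variance-stabilizing warping is not always optimal: it can be strictly worse than no warping at all.

**Keywords:** maxisets, warped wavelets, hard thresholding, Muckenhoupt weights, Jones factorization.

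**AMS:** 62G05, 62G20, 42B25, 42C40.

## 1 Introduction

We observe
$$dY_t=f(t)\,dt+n^{-1/2}g(t)\,dW_t,\qquad t\in[0,1],$$
where $W$ is a Brownian motion and $g$ is known, with $g,1/g\in\mathbb L^2$. The loss is measured in $\mathbb L^p([0,1])$, where $1<p<\infty$ and $p'=p/(p-1)$. We normalize $\int_0^1g^{-2}=1$ and put
$$d\nu=g^{-2}dx,\qquad G(x)=\nu([0,x]),\qquad w=(G^{-1})'=g^2\circ G^{-1}.$$

The maxiset of an estimator is the set of functions that it estimates at a prescribed rate (Cohen, DeVore, Kerkyacharian and Picard (2001), Kerkyacharian and Picard (2000)). Chesneau (2004) finds the maxisets of two thresholding estimators in this model. One uses ordinary wavelets $\psi_\lambda$. The other uses the warped wavelets $\psi_\lambda\circ G$ of Kerkyacharian and Picard (2004). The proof for the second assumes that $w$ is in the Muckenhoupt class $\mathcal A_p$, and **we make this assumption throughout**.

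These are the cases $T=\mathrm{id}$ and $T=G$ of a whole family of bases $\{\psi_\lambda\circ T\}$. Which member has the largest maxiset, and is there one?

Theorems 4.1 and 5.1 answer both questions, except at the critical exponent itself, which we leave open. Here are three consequences.

* In Chesneau's example $g^2\propto x^{-\tau}$, $0\le\tau<1$, the warping $G$ is optimal below the exponent
$$\alpha_c=\min\Big(2-\frac2p,\ \frac23,\ \frac12+\frac1{p(1+\tau)}\Big),$$
and no warping is optimal above it.
* For $p\ge2$ and $\alpha<\alpha_c$, ordinary wavelets with local thresholds are optimal if and only if $g^2\in\mathcal A_2$.
* For $p=2$, there is a $g$ for which they strictly outperform the wavelets warped by $G$.

To our knowledge, earlier work on warped wavelet estimation fixes the warping from the noise or the design. See also Chesneau (2007), Brutti (2008) and Pham Ngoc (2009). Largest maxisets have been sought among rules acting on one fixed basis, for instance by Autin, Freyermuth and von Sachs (2011). The closest analytic results concern composition operators on scale-invariant spaces (Koskela, Yang and Zhou (2011), Koch, Koskela, Saksman and Soto (2014)). Like the latter authors, we test inclusions on sums of bumps. In our problem the spaces are weighted, of weak type, and have weights that depend on the change of variable.

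Section 2 defines the estimators and Section 3 describes their maxisets. Section 4 decides when a given warping is optimal, and Section 5 constructs the best one. Section 6 returns to $\mathrm{id}$ and $G$.

## 2 Warped bases and hard thresholding procedures

**Notations:** $C,c,\delta$ are positive constants that may change between occurrences. We write $\lesssim$ and $\asymp$ for inequalities up to such constants, and $|E|$ for Lebesgue measure. For $0<\alpha<1$ we put $q(\alpha)=(1-\alpha)p$.

### 2.1 Warpings and Muckenhoupt weights

**Definition 2.1.** A *warping* is a function $T(x)=\int_0^xT'$ such that $T'>0$ a.e., $T(1)=1$, $\int_0^1T'^2g^2<\infty$ and $(T^{-1})'\in\mathcal A_p$.

The last condition is Chesneau's property $\mathcal H_p$ for increasing maps. By a change of variable, it says that for some $K$ and all intervals $I\subset[0,1]$,
$$\Big(\frac1{|I|}\int_IT'^{p'}\Big)^{1/p'}\le \frac K{|I|}\int_IT'. \tag{1}$$
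Both $\mathrm{id}$ and $G$ are warpings. We use the following classical facts (Stein (1993), Chapter V).

**(M1)** If $\mu_1,\mu_2$ are any two of $dx,d\nu,dT$, then $\mu_1(E)/\mu_1(I)\le C(\mu_2(E)/\mu_2(I))^\delta$ for $E\subset I$. Two intersecting intervals with comparable masses for one measure have comparable masses for the others. The constants depend only on $g,p,K$.

**(M2)** If $(T^{-1})'\in\mathcal A_s$, then $\big(|T(I)|^{-1}\int_I|h|\,dT\big)^s\le C|I|^{-1}\int_I|h|^s$. This holds for some $s<p$, and then for all larger $s$. In particular $|E|/|I|\ge c(\nu(E)/\nu(I))^p$.

**(M3)** (Jones (1980)) We have $w=w_1w_2^{1-p}$ with $w_1,w_2\in\mathcal A_1$. Here $\mathcal A_1$ means that the mean on every interval is at most $C$ times the essential infimum.

**(M4)** (Coifman and Rochberg (1980)) Let $\sigma$ be a finite measure equivalent to $dx$, and let $M_\sigma$ be its maximal operator over intervals. For $0<\theta<1$ and bounded $h\ne0$, the function $(M_\sigma h)^\theta$ is in $\mathcal A_1(\sigma)$, with a constant depending only on $\theta$. A change of variable reduces this to $\sigma=dx$.

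### 2.2 Wavelets

Let $(\psi_\lambda)$ be a basis of Cohen, Daubechies and Vial (1993) on $[0,1]$, of class $C^1$ and with at least two vanishing moments. It includes finitely many scaling functions. All its elements are rescaled translates of finitely many functions.

An element of level $j$ is supported in an interval $Q_\lambda\subset[0,1]$ of length $L2^{-j}$ with endpoints in $2^{-j}\mathbb Z$. At each level these intervals have bounded overlap. Put $\bar\psi_\lambda=|Q_\lambda|^{1/2}\psi_\lambda$.

**Lemma 2.1.** *Let $d\in\{0,1\}$ and let $Q\subset[0,1]$ be a sufficiently short interval.*

*(a) There are $\lambda$ and an interval $Q^\circ\subset Q_\lambda\subset Q$ such that $|Q^\circ|\ge c|Q|$ and $|\bar\psi_\lambda^{(d)}|\ge c|Q|^{-d}$ on $Q^\circ$.*

*(b) There is $\lambda$ such that $Q\subset Q_\lambda$, $|Q_\lambda|\le C|Q|$ and $|\bar\psi_\lambda^{(d)}|\ge c|Q|^{-d}$ on $Q$.*

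*Proof.* Part (a) follows by scaling. For (b), fix $z\in Q$ and a smooth compactly supported $\phi$ with $\phi(0)=\phi'(0)=1$. The level $i$ component of $\phi(2^j(\cdot-z))$ has $d$-th derivative at most $C2^{id}\min(2^{i-j},4^{j-i})$. For a fixed $i_0$, the levels with $|i-j|>i_0$ therefore contribute at most half of the value $2^{jd}$ at $z$.

Hence $|\bar\psi_\lambda^{(d)}(z)|\ge c2^{jd}$ for some $\lambda$ whose level is within $i_0$ of $j$. By uniform continuity, half of this bound holds within distance $c2^{-j}$ of $z$. Choose $j$ so that this distance lies between $|Q|$ and $2|Q|$. $\square$

### 2.3 The estimators

For a warping $T$, define
$$\Psi_\lambda=\bar\psi_\lambda\circ T,\quad I_\lambda=T^{-1}(Q_\lambda),\quad a_\lambda(f)=\frac1{|Q_\lambda|}\int f\Psi_\lambda\,dT,\quad s_\lambda=\frac1{|Q_\lambda|}\Big(\int_{I_\lambda}T'^2g^2\Big)^{1/2}.$$
We add a superscript when several warpings are involved.

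Wavelets are an unconditional basis of $\mathbb L^p$ for any $\mathcal A_p$ weight (García-Cuerva and Martell (2001)). On the interval, as on the line, this holds because sign changes are Calderón–Zygmund operators with uniform constants. Thus
$$f=\sum a_\lambda\Psi_\lambda,\qquad \|f\|_p\asymp\Big\|\Big(\sum a_\lambda^2\Psi_\lambda^2\Big)^{1/2}\Big\|_p. \tag{2}$$
By (M1), $|\Psi_\lambda|\ge c$ on a subinterval of $I_\lambda$ of comparable length.

The estimator $\hat a_\lambda=|Q_\lambda|^{-1}\int\Psi_\lambda T'\,dY$ is Gaussian, with mean $a_\lambda$ and variance at most $\|\bar\psi_\lambda\|_\infty^2s_\lambda^2/n$. With $t_n=\sqrt{\ln n/n}$, set
$$\hat f_T=\sum_{\lambda:\ t_ns_\lambda\le1}\hat a_\lambda\,1\{|\hat a_\lambda|\ge\kappa t_ns_\lambda\}\,\Psi_\lambda,$$
where $\kappa\ge2$ is a large constant depending only on $p$ and the wavelets.

For $T=G$ we have $s_\lambda=|Q_\lambda|^{-1/2}$, and $\hat f_G$ is Chesneau's second estimator, up to a constant in the cut-off. For $T=\mathrm{id}$ we get his first estimator, except that the noise level is kept local instead of being bounded over each resolution level. Such local thresholds appear in Kovac and Silverman (2000).

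**Definition 2.2.** Let $MS_\alpha(T)=\{f\in\mathbb L^p:\ \mathbb E\|\hat f_T-f\|_p^p=O(t_n^{\alpha p})\}$. We call $T$ *optimal at $\alpha$* if $MS_\alpha(S)\subset MS_\alpha(T)$ for every warping $S$.

## 3 Maxiset associated with a warping

Let $\mathcal D_j$ be the family of intervals $G^{-1}([k2^{-j},(k+1)2^{-j}])$, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. For $J\in\mathcal D_j$, let $\mathcal D_m(J)$ consist of the members of $\mathcal D_{j+m}$ contained in $J$.

By (M1), each $J\in\mathcal D_j$ meets boundedly many $I_\lambda$ with $2^{-j-1}<\nu(I_\lambda)\le2^{-j}$. By the Cauchy–Schwarz inequality,
$$s_\lambda\ge\nu(I_\lambda)^{-1/2}\ge1. \tag{3}$$
So at most $Ct^{-2}$ indices satisfy $ts_\lambda\le1$.

Put $\rho_\lambda(t)=\min(|a_\lambda|,ts_\lambda)$ if $ts_\lambda\le1$, and $\rho_\lambda(t)=|a_\lambda|$ otherwise. Define
$$R_T(f,t)=\Big\|\Big(\sum\rho_\lambda(t)^2\Psi_\lambda^2\Big)^{1/2}\Big\|_p,\qquad \|f\|_T=\sup_{t>0}t^{-\alpha}R_T(f,t).$$
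The functional $R_T(\cdot,t)$ is subadditive and at most $C\|\cdot\|_p$. The *layers* of $f$ are the finite sums
$$f_l=\sum_{\lambda\in\Gamma_l}a_\lambda\Psi_\lambda,\qquad \Gamma_l=\{\lambda:\ 2^{-l}\le\min(1,|a_\lambda|)/s_\lambda<2^{1-l}\},\qquad l\ge0.$$

The next result is a variant of the theorem of Cohen et al. (2001) that does not need Temlyakov's property.

**Proposition 3.1.** *The following are equivalent: (i) $f\in MS_\alpha(T)$; (ii) $\|f_l\|_p=O(2^{-l\alpha})$; (iii) $\|f\|_T<\infty$.*

*Proof.* Let $\Omega_n$ be the event that $|\hat a_\lambda-a_\lambda|\le\kappa t_ns_\lambda/2$ whenever $t_ns_\lambda\le1$. There are $O(n)$ such indices. Hence $\mathbb P(\Omega_n^c)=O(n^{-4p})$ for large $\kappa$, and $\mathbb E\|\hat f_T-f\|_p^{2p}=O(n^{2p})$. So $\Omega_n^c$ contributes $O(n^{-p})$ to the risk.

On $\Omega_n$, each coefficient of $\hat f_T-f$ is at most $C\rho_\lambda(t_n)$ in modulus. By (2), (iii) implies (i).

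On $\Omega_n$, all indices of $\Gamma_l$ are discarded if $2^{1-l}\le t_n$. Then $\|f_l\|_p\lesssim\|\hat f_T-f\|_p$, so (i) implies (ii).

Finally, $R_T(f_l,t)\lesssim\min(1,2^lt)\|f_l\|_p$. Summing over $l$ shows that (ii) implies (iii). $\square$

**Remark 3.1.** The functional $\|\cdot\|_T$ is subadditive, lower semicontinuous on $\mathbb L^p$, and at least $c\|\cdot\|_p$. Also $\|\epsilon f\|_T\le\epsilon^{1-\alpha}\|f\|_T$ for $0<\epsilon\le1$. Thus $MS_\alpha(T)$ is a complete metric linear space. By the closed graph theorem, if $MS_\alpha(S)\subset MS_\alpha(T)$, then $\|f\|_T$ is bounded on every set on which $\|f\|_S$ is bounded.

We record two estimates, with $q=q(\alpha)$. Suppose that the intervals $I_\lambda$, $\lambda\in\Gamma$, do not overlap. Since $\rho_\lambda(t)\le(ts_\lambda)^\alpha\max(|a_\lambda|^{1-\alpha},|a_\lambda|)$,
$$\Big\|\sum_\Gamma a_\lambda\Psi_\lambda\Big\|_T^p\lesssim\sum_\Gamma|I_\lambda|s_\lambda^{\alpha p}\max(|a_\lambda|^q,|a_\lambda|^p). \tag{4}$$
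If $|a_\lambda(f)|\ge a$ and $s_\lambda\ge s$ on $\Gamma$, the choice $t=2\min(a,1)/s$ gives
$$\|f\|_T^p\gtrsim s^{\alpha p}\max(a^q,a^p)\sum_\Gamma|I_\lambda|. \tag{5}$$

## 4 Optimal warpings

### 4.1 Efficiency and critical exponents

**Definition 4.1.** A warping $T$ is *efficient* if, for all intervals $I$,
$$\int_Ig^{-2}\int_IT'^2g^2\le C|T(I)|^2 .$$

For an efficient warping, $s_\lambda\asymp\nu(I_\lambda)^{-1/2}$.

Put $\omega_\alpha(J)=|J|\,\nu(J)^{-\alpha p/2}$. A family $\mathcal N\subset\mathcal D$ is *$\alpha$-negligible* if $\omega_\alpha(\mathcal N):=\sum_{J\in\mathcal N}\omega_\alpha(J)<\infty$.

With $q=q(\alpha)$, let $U_m^\alpha(J)$ and $V_m^\alpha(J)$ be the best constants in the inequalities
$$\sum_I\omega_\alpha(I)b_I^q\le U_m^\alpha(J)\,\omega_\alpha(J)\Big(2^m\sum_Ib_I^2\Big)^{q/2}, \tag{6}$$
$$\omega_\alpha(J)\Big(\sum_I\frac{|T(I)|}{|T(J)|}b_I\Big)^q\le V_m^\alpha(J)\sum_I\omega_\alpha(I)b_I^q. \tag{7}$$
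Here $I$ runs over $\mathcal D_m(J)$ and $b_I\ge0$. The first constant does not depend on $T$, and Hölder's inequality gives
$$U_m^\alpha(J)=2^{mp(\alpha-1/2)}\Big\|\Big(\frac{|I|}{|J|}\Big)_{I\in\mathcal D_m(J)}\Big\|_{\ell^r},\qquad \frac1r=\Big(1-\frac q2\Big)_+ . \tag{8}$$

**Definition 4.2.** Let $\alpha_g$ be the infimum of the $\alpha\in(0,1)$ such that, for infinitely many $m$, the family $\{J:U_m^\alpha(J)>1/2\}$ is not $\alpha$-negligible. Define $\alpha_T$ in the same way from $V_m^\alpha$, with $\inf\emptyset=1$.

**Lemma 4.1.** *We have $1/2<\alpha_g\le2/3$ and $0<\alpha_T\le2/p'$.*

*Proof.* The norm in (8) is at least $2^{-m(1-1/r)}\ge2^{-mq/2}$. Hence $U_m^{2/3}(J)\ge1$ for every $J$. For $\alpha\le2/3$ we have $1-1/r\ge1/6$, so by (M1) the norm is at most $C2^{-\delta m/6}$. This gives the bounds on $\alpha_g$.

For small $\alpha$, (M2) gives $V_m^\alpha\le C2^{-m\alpha p/2}$, so $\alpha_T>0$.

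It remains to take $p<2$ and $\alpha=2/p'$, so that $q+\alpha p/2=1$. Testing (7) on one interval gives
$$V_m^\alpha(J)\ge2^{-m\alpha p/2}\Big(\frac{|T(I)|}{|T(J)|}\Big)^q\frac{|J|}{|I|}. \tag{9}$$
For almost every $x$, both $|T(I)|/|T(J)|$ and $|I|/|J|$ tend to $2^{-m}$ as $I\subset J$ shrink to $x$. The right side of (9) then tends to $1$. So almost every point lies in infinitely many $J$ with $V_m^\alpha(J)>1/2$. By the Borel–Cantelli lemma their lengths have infinite sum, and the family is not negligible. $\square$

Our main result is the following.

**Theorem 4.1.** *Let $T$ be a warping and let $0<\alpha<1$.*

*(i) If $T$ is not efficient, it is not optimal at $\alpha$.*

*(ii) If $T$ is efficient and $\alpha<\min(\alpha_g,\alpha_T)$, it is optimal at $\alpha$.*

*(iii) If $\alpha>\min(\alpha_g,\alpha_T)$, it is not optimal at $\alpha$.*

When a wavelet of another warping is expanded in the basis of $T$, it spreads to finer and to coarser scales. The exponent $\alpha_g$ controls the first effect and $\alpha_T$ controls the second.

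### 4.2 Proof of Theorem 4.1 (i)

If $T$ is not efficient, Lemma 2.1(b) shows that $\eta_\mu=(s_\mu^T)^2\nu(I_\mu^T)$ is unbounded. Fix $\mu$, choose $j$ with $\nu(I_\mu^T)\asymp2^{-j}$, and expand $\Psi_\mu^T$ in the basis of $G$.

The level $i$ component has supremum at most $C2^{-\delta|i-j|}$. For $i\le j$ this follows from the size of the support. For $i>j$ it follows from the vanishing mean and (M1).

Now $a_\mu^T(\Psi_\mu^T)=1$ and $|a_\mu^T(h)|\lesssim\|h\|_\infty$. Hence $|a_\mu^T(\Psi_\lambda^G)|\ge c$ for some $\lambda$ of level $j+O(1)$, and $|I_\lambda^G|\asymp|I_\mu^T|$.

Take $f=a\Psi_\lambda^G$, where $|I_\mu^T|2^{j\alpha p/2}\max(a^q,a^p)=1$. By (4) and (5), $\|f\|_G\lesssim1$ and $\|f\|_T\gtrsim\eta_\mu^{\alpha/2}$. Remark 3.1 gives $MS_\alpha(G)\not\subset MS_\alpha(T)$. $\square$

### 4.3 Proof of Theorem 4.1 (ii)

Let $S$ be any warping and let $f\in MS_\alpha(S)$. Let $f_l$ be its layers for $S$, so that $\|f_l\|_p\lesssim2^{-l\alpha}$. Fix $\beta$ with $\alpha<\beta<\min(\alpha_g,\alpha_T)$. We shall prove that
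$$R_T(f_l,t)\lesssim2^{-l\alpha}(2^lt)^\beta. \tag{10}$$
This suffices, because then
$$R_T(f,t)\lesssim\sum_l2^{-l\alpha}\min(1,(2^lt)^\beta)\lesssim t^\alpha.$$
The reduction to a Bernstein inequality is standard in nonlinear approximation; see Cohen, DeVore and Hochmuth (2000).

In this subsection $q=q(\beta)$, $\omega=\omega_\beta$ and $\Sigma=2^{l(\beta-\alpha)p}\ge1$. For a nonnegative sequence $z$ on $\mathcal D$, write $[z]_s^s=\sum_J\omega(J)z_J^s$.

#### 4.3.1 Decomposition of a layer

Here the wavelets and coefficients are those of $S$. Write $f_l=\sum_{i\ge0}h_i$, where $h_i$ collects the terms with $2^{i-1}<s_\lambda^2\le2^i$. Put
$$e_J(h)=\Big(\nu(J)\int_Jh'^2g^2\Big)^{1/2},\qquad b_J=\sup_J|h_i|+e_J(h_i)\quad(J\in\mathcal D_i).$$
By the Cauchy–Schwarz inequality, $e_J(h)$ bounds the oscillation of $h$ on $J$. We claim that
$$[b]_q^q+[b]_p^p\lesssim\Sigma. \tag{11}$$

Let $f^*$ be the Hardy–Littlewood maximal function of $\max_i|h_i|+\max_{\Gamma_l}|a_\lambda\Psi_\lambda|$. By (2) and Khintchine's inequality, $\|f^*\|_p\lesssim\|f_l\|_p$.

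Fix $x\in J\in\mathcal D_i$, and consider the indices $\lambda$ of $h_i$ such that $I_\lambda$ meets $J$. By (3), $\nu(I_\lambda)\ge\nu(J)$. So (M1) gives $|a_\lambda|\lesssim f^*(x)$ and $|Q_\lambda|\gtrsim|S(J)|$.

The endpoints of these $Q_\lambda$ lie in one dyadic grid of mesh at least $c|S(J)|$. The endpoints of the $I_\lambda$ therefore cut $J$ into boundedly many pieces. On a piece $J'$ where $h_i\not\equiv0$, let $\lambda_0$ be a finest index with $I_{\lambda_0}\supset J'$. Summing a geometric series gives $|h_i'|\lesssim f^*(x)S'/|Q_{\lambda_0}|$ on $J'$. Hence
$$\int_{J'}h_i'^2g^2\lesssim f^*(x)^2s_{\lambda_0}^2\le2^if^*(x)^2 .$$
Thus $e_J(h_i)\lesssim f^*(x)$. The mean of $|h_i|$ on $J$ is at most $f^*(x)$, so $b_J\lesssim f^*(x)$.

If $b_J\ne0$, the definition of $\Gamma_l$ also gives $2^{i/2}\lesssim2^l\min(1,f^*(x))$. Summing over $i$ at each point,
$$[b]_q^q+[b]_p^p\lesssim\int2^{l\beta p}\min(1,f^*)^{\beta p}\big((f^*)^q+(f^*)^p\big)\lesssim2^{l\beta p}\|f^*\|_p^p .$$
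This proves (11).

#### 4.3.2 Passage to other scales

For $J\in\mathcal D_j$ and $k\ge0$, put
$$x_J^{(k)}=e_J(h_{j-k}),\qquad y_J^{(k)}=\sum_{I\in\mathcal D_k(J)}\frac{|T(I)|}{|T(J)|}b_I,$$
where $h_i=0$ for $i<0$. For $I\in\mathcal D_k(J)$ we have $x_I^{(k)}\le2^{-k/2}b_J$. Together with (M2) for $s=p$, this gives
$$[x^{(k)}]_p^p\lesssim2^{-k(1-\beta)p/2}\Sigma,\qquad [y^{(k)}]_p^p\lesssim2^{-k\beta p/2}\Sigma. \tag{12}$$

By the choice of $\beta$, there are $m\ge1$ and a $\beta$-negligible family $\mathcal N$ outside which $U_m^\beta\le1/2$ and $V_m^\beta\le1/2$. By (M1), $U_k^\beta$ and $V_k^\beta$ are bounded on $\mathcal D$ for $k\le m$. With sums over $I\in\mathcal D_m(J)$, we have
$$(x_J^{(k)})^2=2^m\sum_I(x_I^{(k+m)})^2,\qquad y_J^{(k+m)}=\sum_I\frac{|T(I)|}{|T(J)|}y_I^{(k)}.$$
Apply (6) and (7). On $\mathcal N$, use Hölder's inequality $\sum_{\mathcal N}\omega(J)z_J^q\le\omega(\mathcal N)^\beta[z]_p^q$. We obtain
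$$[x^{(k+m)}]_q^q\le\tfrac12[x^{(k)}]_q^q+C[x^{(k)}]_p^q,\qquad [y^{(k+m)}]_q^q\le\tfrac12[y^{(k)}]_q^q+C[y^{(k+m)}]_p^q .$$
For $k<m$, both $[x^{(k)}]_q^q$ and $[y^{(k)}]_q^q$ are $O(\Sigma)$ by (11). Since $\Sigma^{q/p}\le\Sigma$, (12) shows that both are $O(2^{-\delta k}\Sigma)$ for all $k$. Hence $z=\sum_k(x^{(k)}+y^{(k)})$ satisfies
$$[z]_q^q+[z]_p^p\lesssim\Sigma. \tag{13}$$

#### 4.3.3 Conclusion

Now the wavelets and coefficients are those of $T$. Let $2^{-j-1}<\nu(I_\mu)\le2^{-j}$, where $\psi_\mu$ has mean zero. For $i\le j$, bound $|a_\mu(h_i)|$ by the oscillation of $h_i$ on $I_\mu$. For $i>j$, bound it by the $dT$-mean of $|h_i|$. This gives
$$|a_\mu(f_l)|\lesssim\sum_{J\in\mathcal D_j,\ J\cap I_\mu\ne\emptyset}z_J .$$
The finitely many scaling coefficients of $f_l$ are $O(1)$. By efficiency, $|I_\mu|s_\mu^{\beta p}\asymp\omega(J)$ for the intervals $J$ in this sum. Write $a_\mu=a_\mu(f_l)$ and
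$$\zeta(x)=\sup_{\mu:\,x\in I_\mu}s_\mu^\beta\big(|a_\mu|^{1-\beta}+|a_\mu|\big).$$
Then (13) gives $\|\zeta\|_p^p\lesssim\Sigma$. For $x\in I_\mu$,
$$\rho_\mu(t)\le\min\big(ts_\mu,\ (\zeta(x)s_\mu^{-\beta})^{1/(1-\beta)}\big)+\zeta(x)s_\mu^{-\beta}1\{ts_\mu>1\}.$$
By efficiency again, each dyadic range contains boundedly many of the $s_\mu$ with $x\in I_\mu$. Summing geometric series gives $\sum_{\mu:\,x\in I_\mu}\rho_\mu(t)\lesssim t^\beta\zeta(x)$. Hence $R_T(f_l,t)\lesssim t^\beta\Sigma^{1/p}$, which is (10). $\square$

### 4.4 Proof of Theorem 4.1 (iii)

Here $q=q(\alpha)$. We construct a warping $S$ with $MS_\alpha(S)\not\subset MS_\alpha(T)$.

#### 4.4.1 Construction of a competitor

For $v\in\mathbb L^2(\nu)$ with $v\ge1$, put $S_v(x)=\int_0^xv\,d\nu\big/\int_0^1v\,d\nu$. Let $\mathcal V_K$ be the set of bounded $v\ge1$ for which $S_v$ satisfies (1) with constant $K$.

**Lemma 4.2.** *Let $K$ and $C_0$ be constants with $1\in\mathcal V_K$. Suppose that for all $v\in\mathcal V_K$ and $H>0$ there are*

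* *a function $\tilde v\in\mathcal V_K$ with $\tilde v\ge v$ and $\|\tilde v-v\|_{\mathbb L^2(\nu)}\le1/H$,*
* *a finite sum $F=\sum a_\lambda\bar\psi_\lambda$ with $|a_\lambda|\le1$ and non-overlapping $Q_\lambda$,*

*such that $S=S_{\tilde v}$ satisfies*
$$\sum|I_\lambda^S|(s_\lambda^S)^{\alpha p}|a_\lambda|^q<C_0,\qquad \|F\circ S\|_T>H. \tag{14}$$
*Then $T$ is not optimal at $\alpha$.*

*Proof.* For fixed $F$, the conditions (14) are open in $\tilde v\in\{v\ge1\}\subset\mathbb L^2(\nu)$. Indeed $S$ and $S^{-1}$ vary continuously in uniform norm, each $s_\lambda^S$ varies continuously, and $\|\cdot\|_T$ is lower semicontinuous.

Start from $v=1$ and apply the hypothesis repeatedly, with $H_i\to\infty$ fast enough. We obtain an increasing sequence whose limit $v\in\mathbb L^2(\nu)$ satisfies (14) for every pair $(F_i,H_i)$. Inequality (1) passes to monotone limits, so $S=S_v$ is a warping. By (4), $\|F_i\circ S\|_S$ is bounded, while $\|F_i\circ S\|_T\to\infty$. Remark 3.1 concludes. $\square$

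We verify the hypothesis with three devices. The constants below do not depend on $v$, $H$, or the integers $m,P,j$.

*Majorant.* Fix $u>p'$ and let $d\sigma=g^{-2p'}dx$. By (1) for $G$ and Hölder's inequality,
$$\sigma(I)\asymp\nu(I)^{p'}|I|^{1-p'}. \tag{15}$$
For a bounded nonzero $h\ge0$, put $v_h=(M_\sigma h^u)^{1/u}\ge h$. By (M4), $\int_Iv_h^{p'}d\sigma\lesssim\sigma(I)\operatorname{ess\,inf}_Iv_h^{p'}$. By (15), the density $v_hg^{-2}$ therefore satisfies (1) with a constant independent of $h$.

Inequality (1) is preserved under sums of densities. So there is $K=K(g,p,u)$ such that $v\in\mathcal V_K$ implies
$$\tilde v=v+B(v_h+\theta)\in\mathcal V_K\qquad\text{whenever }B=\|v\|_\infty,\ |\theta|\le v_h/2. \tag{16}$$

*Selection.* Suppose that $\mathcal B\subset\mathcal D$ is not $\beta$-negligible for some $\beta<\alpha$. Then $\omega_\alpha(\mathcal B\cap\mathcal D_j)$ is unbounded in $j$. Given an integer $P$, we can therefore find an arbitrarily large $j$ and a family $\mathcal F\subset\mathcal B\cap\mathcal D_j$ such that $\omega_\alpha(\mathcal F)\ge P$ and the positions of its members are congruent modulo $P$.

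In particular $\nu(\bigcup\mathcal F)\le2/P$. Suppose $h$ is supported in $\bigcup\mathcal F$ and bounded independently of $P$. Then $v_h$ is bounded and, by the weak type inequality, tends to $0$ in measure as $P\to\infty$. Thus $\|\tilde v-v\|_{\mathbb L^2(\nu)}\to0$.

*Flips.* Suppose $h\ge A$ on an interval $I^\circ$. A flip of height $A$ replaces $\theta=0$ on $I^\circ$ by $A/2$ on the left half and $-A/2$ on the right half. Halves are taken with respect to $\nu$.

A flip changes neither $Z=\int\tilde v\,d\nu$ nor the values of $S=S_{\tilde v}$ outside $I^\circ$. It increases $S$ on $I^\circ$, and does so by at least $BA\nu(I^\circ)/(8Z)$ on the middle half.

#### 4.4.2 The case $\alpha>\alpha_T$

Choose $\beta<\alpha$ such that $\mathcal B=\{J:V_m^\beta(J)>1/2\}$ is not $\beta$-negligible for infinitely many $m$. For such an $m$ and $J\in\mathcal B$, there are $b_I\ge0$ with
$$\sum_I\frac{|T(I)|}{|T(J)|}b_I=1,\qquad 2^{m\beta p/2}\sum_I\frac{|I|}{|J|}b_I^{q(\beta)}\le2 .$$
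By (M1), $b_I\le C2^{Cm}$. Discard the values below $1/2$ and sort the others into $O(m)$ dyadic classes. One class gives a number $b\ge1/2$ and a union $E_J$ of members of $\mathcal D_m(J)$ such that
$$b\,x_J\ge c/m,\qquad 2^{m\beta p/2}y_Jb^{q(\beta)}\le2,\qquad\text{where } x_J=\frac{|T(E_J)|}{|T(J)|},\ \ y_J=\frac{|E_J|}{|J|}.$$
Let $\Phi_J(\gamma)=x_J^{(1-\gamma)p}2^{-m\gamma p/2}/y_J$. Then $\Phi_J(\beta)\ge cm^{-p}$. By (M2) with $s<p$,
$$\Phi_J(0)\lesssim y_J^\delta\lesssim2^{-\delta m\beta p/2}.$$
Since $\ln\Phi_J$ is affine, $\Phi_J(\alpha)\to\infty$ as $m\to\infty$, uniformly in $J$.

Fix a large $m$. A finite union of negligible families is negligible, so we may shrink $\mathcal B$ to have $x\le x_J\le2x$ with $x$ independent of $J$. Select $\mathcal F$, and use (16) with $u=2p'$ and $h=1_{\bigcup\mathcal F}$. Then $\tilde v\asymp B$ on $\bigcup\mathcal F$.

For $J\in\mathcal F$, Lemma 2.1(b) with $d=0$ and $Q=T(J)$ gives $\mu_J$ such that $|\Psi_{\mu_J}^T|\ge c$ on $J$. For large $P$, the intervals $I_{\mu_J}^T$ are disjoint.

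For each $I\in\mathcal D_m(J)$ contained in $E_J$, apply Lemma 2.1(a) with $d=1$ and $Q=S(I)$. This gives $\lambda_I$ and $I^\circ=S^{-1}(Q^\circ)$. A flip of height $1$ on $I^\circ$ changes $\Psi_{\lambda_I}^S$ by a function of constant sign, of modulus at least $c$ on the middle half of $I^\circ$. So, either with or without the flip,
$$|a_{\mu_J}^T(\Psi_{\lambda_I}^S)|\ge c\,|T(I)|/|T(J)|.$$
These choices do not interact, and we make them for every $I$.

Take $F=a\sum_I\pm\bar\psi_{\lambda_I}$, with signs chosen so that $|a_{\mu_J}^T(F\circ S)|\ge cax$ for every $J$. Define $a$ by
$$a^q2^{(j+m)\alpha p/2}\sum_{\mathcal F}|E_J|=1.$$
For large $P$ we have $a\le1$. Since $(s_{\lambda_I}^S)^2\asymp2^{j+m}$, the sum in (14) is bounded. By (3) and (5),
$$\|F\circ S\|_T^p\gtrsim(ax)^q2^{j\alpha p/2}\sum_{\mathcal F}|J|\gtrsim\min_{\mathcal F}\Phi_J(\alpha).$$
Choosing first $m$ and then $P$ large verifies the hypothesis of Lemma 4.2.

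#### 4.4.3 The case $\alpha>\alpha_g$

By Lemma 4.1 and the previous case, we may assume $\alpha\le2/p'$. We must concentrate $S'$ on a set that nearly attains (6), while keeping (1). The next lemma makes this possible.

**Lemma 4.3.** *There is $\beta<\alpha$ with the following property. For infinitely many $m$, there are $N\le2^m$, a family $\mathcal B$ that is not $\beta$-negligible, and for each $J\in\mathcal B$ a union $E_J$ of $N$ members of $\mathcal D_m(J)$, such that*
$$\frac{|E_J|}{|J|}\ge\frac cm(2^mN)^{q(\beta)/2}2^{-m\beta p/2}, \tag{17}$$
$$\sum_{k=0}^m\ \sum_{I\in\mathcal D_k(J)}2^{-k}\Big(\frac{\sigma(E_J\cap I)}{\sigma(I)}\Big)^{2/p'}\le Cm^3N2^{-m}. \tag{18}$$

*Proof.* If $\alpha>2/3$, take $\beta=2/3$, $\mathcal B=\mathcal D$ and $E_J=J$.

Otherwise choose $\beta_0<\beta<\alpha$ such that $\{J:U_{m_0}^{\beta_0}(J)>1/2\}$ is not $\beta_0$-negligible for infinitely many $m_0$. On this family, (8) gives $U_{m_0}^\beta(J)\ge2^{m_0p(\beta-\beta_0)-1}$. Let $m$ maximize $U_k^\beta(J)$ over $0\le k\le m_0$. Since $U_k^\beta\le2^{kp}$, we have $m\ge(\beta-\beta_0)m_0-1$.

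Let $r$ be the exponent in (8) for $\beta$, and put $\gamma=p(\beta-1/2)$. Sort $\mathcal D_m(J)$ into $O(m)$ dyadic classes by length. One class, of $N$ intervals with $|I|\asymp\ell|J|$, satisfies
$$N^{1/r}\ell\,2^{m\gamma}\ge c\,U_m^\beta(J)/m\ge c/m.$$
If $r=\infty$, keep only one of these intervals, so that $N=1$. In both cases $N^{1-1/r}=N^{q(\beta)/2}$, and their union $E_J$ satisfies (17). There are finitely many pairs $(m,N)$, so we may fix one on a family $\mathcal B$ that is not $\beta$-negligible.

For $I\in\mathcal D_k(J)$, let $N_I$ be the number of chosen intervals in $I$, and let $y_I=|I|/(\ell|J|)$. By the maximality of $m$,
$$\|y\|_{\ell^r}\le CmN^{1/r}2^{(m-k)\gamma}.$$
By (15), the $k$-th inner sum in (18) is at most $C2^{-k}4^{k-m}\sum_IN_I^{2/p'}y_I^{2/p}$.

If $r<\infty$, the numbers $2/p'-\beta$ and $2/(pr)$ are positive and add up to $1$. Since $N_I\le2^{m-k}$, Hölder's inequality gives
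$$\sum_IN_I^{2/p'}y_I^{2/p}\le2^{(m-k)\beta}N^{2/p'-\beta}\|y\|_{\ell^r}^{2/p}\le Cm^2N2^{(m-k)(3\beta-1)}.$$
If $r=\infty$, there is one term and the final bound still holds. The $k$-th sum is thus at most $Cm^2N2^{-m}2^{(m-k)(3\beta-2)}$. As $\beta<2/3$, (18) follows. $\square$

Put $\epsilon=(\alpha-\beta)/4$. By (15), the nonzero ratios in (18) are at least $c2^{-mp'}$. So we can fix $u>p'$ such that (18) holds with the exponent $2/u$ and the bound $C2^{\epsilon m}N2^{-m}$.

Fix a large $m$ and select $\mathcal F$. Put $E=\bigcup_{\mathcal F}E_J$ and $A=(2^m/N)^{1/2}$, and use (16) with $h=\max(1_{\bigcup\mathcal F},A1_E)$. Then $v_h\le1+A(M_\sigma1_E)^{1/u}$.

By (15) and (M1), $M_\sigma1_E(x)$ is bounded, up to a constant, by the largest of the following ratios:

* $\sigma(E_J)/\sigma(J)$ for $J\in\mathcal F$;
* $\sigma(E\cap I)/\sigma(I)$, where $I\in\mathcal D_{j+k}$, $0\le k\le m$, and $I$ or one of its neighbours contains $x$.

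Integrating the power $2/u$ and using the modified (18), we get
$$\int_{J'}\tilde v^2d\nu\lesssim B^22^{\epsilon m}2^{-j}\qquad\text{for every }J'\in\mathcal D_j. \tag{19}$$

For $J\in\mathcal F$, Lemma 2.1(b) with $d=1$ and $Q=S(J)$ gives an index $\lambda_J$. By (M1), $I_{\lambda_J}^S$ meets boundedly many members of $\mathcal D_j$. These intervals are therefore disjoint for large $P$. From (19) and $\int_J\tilde v\,d\nu\ge B2^{-j-1}$ we obtain
$$(s_{\lambda_J}^S)^2\lesssim2^{j+\epsilon m},\qquad |S(J)|\lesssim B2^{-j+\epsilon m/2}/Z.$$

For each $I\in\mathcal D_m(J)$ contained in $E_J$, apply Lemma 2.1(a) with $d=0$ and $Q=T(I)$. This gives $\mu_I$ and $I^\circ=T^{-1}(Q^\circ)$. A flip of height $A$ on $I^\circ$ changes $\Psi_{\lambda_J}^S$ by a function of constant sign supported in $I^\circ$. On the middle half, its modulus is at least $cb$, where
$$b=A2^{-m}2^{-\epsilon m/2}=(2^mN)^{-1/2}2^{-\epsilon m/2}.$$
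So, either with or without the flip, $|a_{\mu_I}^T(\Psi_{\lambda_J}^S)|\ge cb$. This coefficient depends only on $S|_I$, so again the choices do not interact.

Take $F=a\sum_{\mathcal F}\bar\psi_{\lambda_J}$ with $a^q2^{\epsilon mp/2}\omega_\alpha(\mathcal F)=1$. Then $a\le1$ and the sum in (14) is bounded. By (3), (5), (17) and $q<q(\beta)$,
$$\|F\circ S\|_T^p\gtrsim(ab)^q2^{(j+m)\alpha p/2}\sum_{\mathcal F}|E_J|\gtrsim\frac{2^{-\epsilon mp}\,2^{m(\alpha-\beta)p/2}}m=\frac{2^{\epsilon mp}}m.$$
Choosing first $m$ and then $P$ large verifies the hypothesis of Lemma 4.2. This completes the proof of Theorem 4.1. $\square$

## 5 Jones factorization and the best warping

Write $w=w_1w_2^{1-p}$ as in (M3), and define
$$T_*(x)=c\int_0^{G(x)}w_2(y)^{2-2p}\,dy,$$
where $c$ is chosen so that $T_*(1)=1$. If $w\in\mathcal A_1$, we may take $w_2=1$, and then $T_*=G$.

**Theorem 5.1.** *Let $\alpha_c=\min(\alpha_g,2/p')$. The warping $T_*$ is optimal at every $\alpha<\alpha_c$. No warping is optimal at any $\alpha>\alpha_c$.*

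*Proof.* The second statement follows from Theorem 4.1(iii) and Lemma 4.1.

Let $\underline w_i(I)=\operatorname{ess\,inf}_{G(I)}w_i$. The $\mathcal A_1$ condition and Jensen's inequality give
$$|T_*(I)|\asymp\nu(I)\,\underline w_2(I)^{2-2p},\qquad |I|\asymp\nu(I)\,\underline w_1(I)\,\underline w_2(I)^{1-p}.$$
Hence $T_*'\lesssim g^{-2}|T_*(I)|/\nu(I)$ a.e. on $I$. With (1) for $G$, this shows that $T_*$ is an efficient warping.

For $I\in\mathcal D_m(J)$, let $x_I=(\underline w_2(J)/\underline w_2(I))^{p-1}\le1$. Then
$$\frac{|T_*(I)|}{|T_*(J)|}\asymp2^{-m}x_I^2,\qquad \frac{|I|}{|J|}\gtrsim2^{-m}x_I.$$
Let $\alpha<\min(2/3,2/p')$. Then $q=q(\alpha)>\max(p/3,2-p)\ge1/2$, so $x_I^{2q}\le x_I$. Therefore
$$\Big(\sum_I2^{-m}x_I^2b_I\Big)^q\le2^{m(1-q)_+}\sum_I2^{-m}x_I^{2q}b_I^q\lesssim2^{m(1-q)_+}\sum_I\frac{|I|}{|J|}b_I^q .$$
It follows that $V_m^\alpha(J)\lesssim2^{m((1-q)_+-\alpha p/2)}$, uniformly in $J$. This tends to $0$ because $\alpha<2/p'$. Thus $\alpha_{T_*}\ge\min(2/3,2/p')\ge\alpha_c$, and Theorem 4.1(ii) applies. $\square$

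**Remark 5.1.** With $\alpha=2s/(1+2s)$, the condition $\alpha<2/p'$ reads $s>1/q-1$. This is the classical range in which atoms of $B_{q,q}^s$ need no vanishing moment (Frazier and Jawerth (1985)).

## 6 Statistical applications and examples

### 6.1 Ordinary and warped wavelets

**Proposition 6.1.**

*(a) If $w\in\mathcal A_s$ with $1\le s<p$, then $G$ is optimal at every $\alpha<\min(\alpha_g,2-2s/p)$.*

*(b) If $g^2\notin\mathcal A_2$, the identity is optimal at no $\alpha$. If $g^2\in\mathcal A_2$ and $p\ge2$, it is optimal at every $\alpha<\alpha_c$.*

*Proof.* (a) The warping $G$ is efficient. If $q\ge s$, (M2) gives $V_m^\alpha\lesssim2^{-m\alpha p/2}$. If $q<s$, put $\bar b=2^{-m}\sum b_I$. By (M2) and $b_I\le2^m\bar b$,
$$\bar b^{\,s}\lesssim(2^m\bar b)^{s-q}\sum_I\frac{|I|}{|J|}b_I^q .$$
So $V_m^\alpha\lesssim2^{m(s-q-\alpha p/2)}$, which tends to $0$ when $\alpha<2-2s/p$.

(b) Efficiency of the identity is exactly the condition $g^2\in\mathcal A_2$. Let $p\ge2$ and $\alpha<2/3$. If $q\ge1$, Jensen's inequality gives $V_m^\alpha\le2^{-m\alpha p/2}$. If $q<1$, then
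$$V_m^\alpha(J)\le2^{-m\alpha p/2}\max_I(|J|/|I|)^{1-q}\lesssim2^{mp(1-q-\alpha/2)}.$$
This tends to $0$, since $q\ge2(1-\alpha)>1-\alpha/2$. Thus $\alpha_{\mathrm{id}}\ge2/3$. Both parts now follow from Theorem 4.1. $\square$

### 6.2 Example with a power variance

Let $g^2\propto x^{-\tau}$ with $0\le\tau<1$, and put $h=1/(1+\tau)$. Then $w(y)=hy^{h-1}$ belongs to $\mathcal A_1$.

The $k$-th member of $\mathcal D_m(J)$ satisfies $|I|/|J|\lesssim2^{-mh}k^{h-1}$. By (8),
$$U_m^\alpha(J)\lesssim m\,2^{m(p(\alpha-1/2)-\min(h,\,q/2))}.$$
This tends to $0$ when $\alpha<\min(2/3,1/2+h/p)$. If $\alpha=1/2+h/p<1$, every $J$ containing $0$ has $U_m^\alpha(J)\ge1$ and $\omega_\alpha(J)\ge1$. Hence $\alpha_g=\min(2/3,1/2+h/p)$, which gives the value of $\alpha_c$ stated in the introduction.

By Proposition 6.1, $G$ is optimal below $\alpha_c$. For $p\ge2$ so is the identity, and the two maxisets then coincide.

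### 6.3 Example where warping by $G$ is harmful

Take $p=2$ and
$$w(y)=c\,y^{-2/5}\,|\sin(\pi\log_2y)|^{1/2},\qquad G^{-1}(y)=\int_0^yw,\qquad g^2=w\circ G,$$
where $c$ is chosen so that $\int_0^1w=1$.

For $e\in\{-1,2\}$, the mean of $w^e$ on any interval $[a,b]$ is comparable to the $e$-th power of the mean of $w$. If $b\le2a$, this reduces by scaling to the weight $|y|^{1/2}$. If $b>2a$, both quantities are comparable to $b^{-2e/5}$. The case $e=-1$ gives $w\in\mathcal A_2$, and the case $e=2$ gives $g^2\in\mathcal A_2$.

For $1/2\le\alpha<2/3$ we have $r=1/\alpha\le2$, so the case $e=2$ bounds the norm in (8) by $C2^{-mq/2}$. Thus $\alpha_c=2/3$, and the identity is optimal at every $\alpha<2/3$.

Now let $T=G$ and $J=G^{-1}([2^{-k},2^{1-k}])$ with $k\ge1$. Then $\omega_{3/5}(J)\asymp1$, and the first member $I$ of $\mathcal D_m(J)$ has $|I|/|J|\asymp2^{-3m/2}$. By (9), $V_m^{3/5}(J)\gtrsim2^{m/10}$. So $\alpha_G\le3/5$, and Theorem 4.1(iii) gives
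$$MS_\alpha(G)\subsetneq MS_\alpha(\mathrm{id})\qquad\text{for }\ \tfrac35<\alpha<\tfrac23 .$$

## References

Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electron. J. Stat.* 5.

Brutti, P. (2008). Warped wavelet and vertical thresholding. arXiv:0801.3319.

Chesneau, C. (2004). A maxiset approach of a Gaussian white noise model. Prépublication 920, Laboratoire de Probabilités et Modèles Aléatoires, Paris.

Chesneau, C. (2007). A maxiset approach of a Gaussian noise model. *TEST* 16.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

Cohen, A., DeVore, R. and Hochmuth, R. (2000). Restricted nonlinear approximation. *Constr. Approx.* 16, 85–113.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* 11, 167–191.

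Coifman, R. and Rochberg, R. (1980). Another characterization of BMO. *Proc. Amer. Math. Soc.* 79, 249–254.

Frazier, M. and Jawerth, B. (1985). Decomposition of Besov spaces. *Indiana Univ. Math. J.* 34, 777–799.

García-Cuerva, J. and Martell, J. M. (2001). Wavelet characterization of weighted spaces. *J. Geom. Anal.* 11, 241–264.

Jones, P. W. (1980). Factorization of $A_p$ weights. *Ann. of Math.* 111, 511–530.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* 9.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10, 1053–1105.

Koch, H., Koskela, P., Saksman, E. and Soto, T. (2014). Bounded compositions on scaling invariant Besov spaces. *J. Funct. Anal.* 266. arXiv:1209.6477.

Koskela, P., Yang, D. and Zhou, Y. (2011). Pointwise characterizations of Besov and Triebel–Lizorkin spaces and quasiconformal mappings. *Adv. Math.* 226. arXiv:1004.5507.

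Kovac, A. and Silverman, B. W. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.* 95.

Pham Ngoc, T. M. (2009). Regression in random design and Bayesian warped wavelets estimators. *Electron. J. Stat.* 3, 1084–1112.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press.
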